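# How many roots do the IVQR estimating equations have?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The just-identified instrumental variable quantile regression (IVQR) equations can have several isolated solutions near the true parameter, even in large samples with strong instruments. This paper determines how many. The number of roots is odd with probability tending to one, and its mean converges to an explicit ratio of determinant integrals. Its asymptotic distribution is described by a Poisson hyperplane process. The root is asymptotically unique if and only if regressors and instruments satisfy a sign condition. With a binary treatment and a binary instrument, the limit law is geometric, and the probability of multiple roots converges to the reciprocal of the first-stage odds ratio. When identification is nearly weak in one direction, the number of roots diverges and, divided by its mean, converges to a standard exponential variable. Instruments may be discrete, continuous, or mixed.

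**JEL Classification:** C21, C26.

**Keywords:** instrumental variable quantile regression, multiple roots, exact estimators, Kac–Rice formula, nearly weak instruments, local time.

## 1 Introduction

In the just-identified IVQR model of Chernozhukov and Hansen (2005, 2006), estimation amounts to solving $k$ discontinuous equations in $k$ unknowns. Franguridi, Gafarov and Wüthrich (2020), henceforth FGW, observe that the best approximate solution is not unique and that the ambiguity is as large as the higher-order bias. They illustrate this with a flat piece of the sample moments.

Flat pieces are only one source of ambiguity. Classical quantile regression (QR) and inverse quantile regression allow observations with zero residual to take fractional weights. The solutions are then generically isolated points. In classical QR, convexity leaves only one. For IVQR, I ask how many there are. To my knowledge, this number has not been studied. The paper has three sets of results.

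**Expected number of roots.** Let $\nu$ be the distribution of regressors and instruments, weighted by the density of the structural residual at zero. Collect $k$ draws in square matrices $\mathbf w$ and $\mathbf z$. Theorem 1 shows that the expected number of roots converges to

$$
\rho=\frac{\int|\det\mathbf w\,\det\mathbf z|\,d\nu^k}{\left|\int\det\mathbf w\,\det\mathbf z\,d\nu^k\right|}.
$$

**Limit distribution and uniqueness.** Theorem 2 shows that the roots form a cluster of diameter $O_p(1/n)$ and gives its asymptotic law. The root is asymptotically unique exactly when $\rho=1$. This is restrictive. With one continuous endogenous regressor and continuous covariates on a convex support, it forces the model to be classical QR (Corollary 2).

**Explicit laws.** In the binary design, the probability of at least $2j+1$ roots converges to $r^j$, where $1/r$ is the first-stage odds ratio at the quantile of interest (Theorem 3). With one nearly weak direction and any fixed number of covariates, the number of roots divided by $\rho$ is asymptotically exponential (Theorem 4). This holds down to within a logarithmic factor of the weak instrument boundary.

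**Practical implications.** Two exact algorithms can return different estimates with a probability that does not vanish as the sample grows. If the instrument raises take-up from 40% to 60% at the relevant rank, the limiting probability of multiple roots is $4/9$.

**Outline.** Section 2 defines the roots. Section 3 gives the general theory. Section 4 derives the explicit laws and discusses earlier work. Section 5 considers practice. Auxiliary results are in the appendix.

## 2 Setup and background

### 2.1 The IVQR model

The data $(Y_i,W_i,Z_i)$, $i=1,\dots,n$, are i.i.d. with law $P$. The outcome $Y$ is scalar, and the regressors $W$ and instruments $Z$ lie in $\mathbb R^k$. For a fixed $\tau\in(0,1)$, the parameter $\theta_0\in\Theta$ satisfies

$$
P(Y\le W'\theta_0\mid Z)=\tau. \tag{1}
$$

Define

$$
S(\theta)=n\hat g(\theta)\triangleq\sum_{i=1}^nZ_i\big(1\{Y_i\le W_i'\theta\}-\tau\big),\qquad g(\theta)\triangleq\mathbb E\hat g(\theta).
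$$

Unless it is said to be fixed, $P$ may depend on $n$. Positive constants $c,C$ do not depend on $n$ and may change between lines. The $N(0,\Sigma)$ density is $\phi_\Sigma$.

### 2.2 Roots of discontinuous sample moments

Say that $\theta$ solves the estimating equations at level $x\in\mathbb R^k$ if there are weights $a_i\in[0,1]$ with

$$
\sum_{i=1}^nZ_i(a_i-\tau)=x,\qquad a_i=1\ \text{ if }Y_i<W_i'\theta,\qquad a_i=0\ \text{ if }Y_i>W_i'\theta. \tag{2}
$$

**Example 1 (Inverse quantile regression).** Let $W=(X',D')'$ and $Z=(X',V')'$, with covariates $X$, endogenous regressors $D$, and excluded instruments $V$. For $\theta=(\beta,\alpha)$ and $x=0$, (2) is the subgradient condition for $(\beta,0)$ in the QR of $Y-D'\alpha$ on $(X,V)$. The solutions are therefore the exact zeros of the criterion of Chernozhukov and Hansen (2006). □

Ties can occur, as for the median of an even number of observations. I break them by the lexicographic rule of linear programming. Let $x_\epsilon=(\epsilon,\epsilon^2,\dots,\epsilon^k)'$.

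**Definition.** A *root* is a point of $\Theta$ that solves (2) at level $x_\epsilon$ for all small $\epsilon>0$. The set of roots is $\mathcal R$, and $N\triangleq\#\mathcal R$.

Every root solves (2) at level zero. To describe the roots, suppose $Y$ has a density given $(W,Z)$. Almost surely, at every $\theta$, the $W_i$ with zero residual are linearly independent. Let $\mathcal X$ be the union of those affine spaces

$$
\sum_{i\notin J}Z_i(a_i-\tau)+\operatorname{span}\{Z_i:i\in J\},\qquad J\subset\{1,\dots,n\},\quad a_i\in\{0,1\},
$$

that differ from $\mathbb R^k$. At a level outside $\mathcal X$, a solution has exactly $k$ zero residuals. Their indices form its *basis* $h$, their weights lie in $(0,1)$, and the matrices $W_h,Z_h$ with columns $W_i,Z_i$, $i\in h$, are nonsingular.

This applies to $x_\epsilon$ for small $\epsilon$. If $0\notin\mathcal X$, tie-breaking plays no role and the roots are all the solutions at level zero. That holds almost surely, for example, when $n\ge k\ge2$ and $Z$ consists of an intercept and variables with a joint density.

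For a nonsingular matrix $\mathbf z$, define

$$
B(\mathbf z)\triangleq\{x:\ x_\epsilon-x\in\mathbf z(-\tau,1-\tau)^k\text{ for all small }\epsilon>0\}.
$$

This is a half-open parallelepiped whose edges are the columns of $\mathbf z$. Put $B(\mathbf z)=\emptyset$ for singular $\mathbf z$. A point $(W_h')^{-1}Y_h\in\Theta$ is a root if and only if the terms of $S$ outside $h$, evaluated at that point, sum to an element of $B(Z_h)$.

Roots are closely related to FGW's exact estimators, which minimize a norm of $\hat g$. Rounding the $k$ fractional weights shows that each root is a corner of a cell on which $\|\hat g\|\le k\max_i\|Z_i\|/(2n)$.

## 3 Number of roots of the estimating equations

### 3.1 Expected number of roots

**Assumption 1 (Regressors and instruments).**

1. $\|W\|\le m$ and $\|Z\|\le m$ for a constant $m$.
2. The law of $Z$ does not depend on $n$, and $\mathbb EZZ'$ is nonsingular.

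The instruments need not satisfy a Cramér or lattice condition. Unlike in FGW's Assumption 1.2, $W$ may have infinitely many directions.

**Assumption 2 (Conditional density).** The density $f(y\mid W,Z)$ of $Y$ exists, is bounded by $C$, and is $C$-Lipschitz on $\{y:|y-W'\theta_0|\le c\}$.

Define

$$
\nu_\theta(dw,dz)\triangleq f(w'\theta\mid w,z)P(dw,dz),\qquad \nu\triangleq\nu_{\theta_0},\qquad G\triangleq\partial g(\theta_0)=\int zw'\,d\nu .
$$

Let $\sigma$ be the smallest singular value of $G$.

**Assumption 3 (Identification).**

1. Equation (1) holds at a fixed interior point $\theta_0$ of a fixed compact set $\Theta$.
2. $\sigma>0$ and $n\sigma^2/(\log n)^3\to\infty$.
3. The map $\gamma\triangleq G^{-1}g$ satisfies $\|\gamma(\theta)\|\ge c\|\theta-\theta_0\|$ on $\Theta$, and $\|\partial\gamma(\theta)-I\|\le C\|\theta-\theta_0\|$ when $\|\theta-\theta_0\|\le c$.

For fixed $P$, parts 2 and 3 say only that $G$ is nonsingular and that $\theta_0$ is the unique zero of $g$ in $\Theta$. For drifting $P$, they allow nearly weak identification in the sense of Antoine and Renault (2009).

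Under the product measure $\nu^k$, write $\mathbf w=(w_1,\dots,w_k)$ and $\mathbf z=(z_1,\dots,z_k)$. Andréief's identity, the integral form of the Cauchy–Binet formula, states that

$$
\det G=\frac1{k!}\int\det\mathbf w\,\det\mathbf z\,d\nu^k. \tag{3}
$$

Define

$$
A\triangleq\frac1{k!}\int|\det\mathbf w\,\det\mathbf z|\,d\nu^k,\qquad \rho\triangleq\frac{A}{|\det G|}\ge1.
$$

The *sign* of a root is the sign of $\det W_h\det Z_h/\det G$.

**Theorem 1.** Under Assumptions 1–3, with probability tending to one, the signs of the roots sum to one, so that $N$ is odd. Moreover,

$$
\mathbb EN=\frac{A+o(1)}{|\det G|}.
$$

In particular, $\mathbb EN\to\rho$ when $P$ is fixed.

*Proof.* The first claim is Lemma A.1, which also lets us count only the roots in a shrinking ball $\Theta_n$ around $\theta_0$.

Let $F(\theta)\ge0$ depend on $\theta$ and symmetrically on the sample. Sum over bases and change variables from $Y_h$ to $\theta=(W_h')^{-1}Y_h$. This gives the Kac–Rice formula

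$$
\mathbb E\sum_{\theta\in\mathcal R\cap\Theta_n}F(\theta)=\binom nk\int_{\Theta_n}\!\int|\det\mathbf w|\;\mathbb E\big[1\{S(\theta)\in B(\mathbf z)\}F^+(\theta)\big]\,d\nu_\theta^k\,d\theta. \tag{4}
$$

On the right, $S$ is formed from $n-k$ i.i.d. observations. The variable $F^+$ is $F$ evaluated after adding the $k$ *planted* observations $(w_j'\theta,w_j,z_j)$.

Take $F=1$. Up to an error smaller than every power of $1/n$, Lemma A.3 gives

$$
n^k|\det G|\,P\{S(\theta)\in B(\mathbf z)\}=|\det\mathbf z|\,\omega(\theta)+o(1)\bar\omega(\theta)
$$

uniformly, where $\int_{\Theta_n}\omega\to1$ and $\int_{\Theta_n}\bar\omega\le C$. By Assumption 2, $\nu_\theta-\nu\to0$ in total variation, uniformly on $\Theta_n$. Substitution in (4) proves the claim. □

**Example 2 (Ham-sandwich cuts).** Let $Z$ indicate membership in one of $k$ groups, let $W=(1,D')'$, and take $\tau=1/2$. A root is a hyperplane that bisects all $k$ clouds of points $(D_i,Y_i)$. Draw $D^{(1)},\dots,D^{(k)}$ independently from $\nu$ conditioned on the respective groups. Then

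$$
\rho=\frac{\mathbb E\operatorname{vol}\operatorname{conv}(D^{(1)},\dots,D^{(k)})}{\operatorname{vol}\operatorname{conv}(\mathbb ED^{(1)},\dots,\mathbb ED^{(k)})}.
$$

For a binary instrument, this is $\mathbb E|D^{(1)}-D^{(2)}|/|\mathbb ED^{(1)}-\mathbb ED^{(2)}|$. □

### 3.2 Poisson approximation of the set of roots

Let $P$ be fixed. Let $\Pi$ be a Poisson process of points $(y,w,z)$ with intensity $dy\,d\nu$. For nonsingular $\mathbf w,\mathbf z$ and $x\in B(\mathbf z)$, put

$$
S_\infty(t)\triangleq x+\sum_{j=1}^kz_j\big(1\{0\le w_j't\}-\tau\big)+\sum_{(y,w,z)\in\Pi}z\big(1\{y\le w't\}-1\{y\le0\}\big).
$$

Define its set of roots $\mathcal R_\infty\subset\mathbb R^k$ as in Section 2.2. It contains the origin.

Let $\mathbb H$ be the closed additive group generated by the vectors $z$ and $\tau(z-\tilde z)$, for $z,\tilde z\in\operatorname{supp}Z$. Fix $z_0\in\operatorname{supp}Z$. Let $\eta_n$ be Haar measure on the coset $\mathbb H-(n-k)\tau z_0$, normalized so that large balls have mass asymptotic to their volume. It depends on $n$ only through the fractional part of $n\tau$. For a function $\Psi$ of finite sets, define

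$$
\mathbb M_n[\Psi]\triangleq\frac1{k!\,|\det G|}\int|\det\mathbf w|\int_{B(\mathbf z)}\mathbb E\Psi(\mathcal R_\infty)\,\eta_n(dx)\,d\nu^k.
$$

Since $\eta_n(B(\mathbf z))=|\det\mathbf z|$ by Lemma A.2, this measure has total mass $\rho$.

**Theorem 2.** Let $P$ be fixed and let Assumptions 1–3 hold. Then $\mathbb EN^2=O(1)$ and $\operatorname{diam}\mathcal R=O_p(1/n)$. For every measurable $\Psi$ with $|\Psi(\mathcal T)|\le C(1+\operatorname{diam}\mathcal T)$,

$$
\mathbb E\sum_{\theta\in\mathcal R}\Psi\big(n(\mathcal R-\theta)\big)=\mathbb M_n[\Psi]+o(1). \tag{5}
$$

In particular, $P(N=j)=j^{-1}\mathbb M_n[1\{\#\mathcal R_\infty=j\}]+o(1)$ for each $j\ge1$.

*Proof.* In Lemma A.4, $q(t)\le Ce^{-c\|t\|}$ because $G$ is fixed. Summing over all cubes gives the second moment bound. Summing over distant cubes gives the diameter bound.

For $L\ge1$, let $\Psi_L(\mathcal T)=\Psi(\mathcal T\cap\{\|t\|\le L\})$. If $0\in\mathcal T$, then

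$$
|\Psi-\Psi_L|(\mathcal T)\le C\sum_{t\in\mathcal T,\ \|t\|>L}\|t\|.
$$

By Lemma A.4, replacing $\Psi$ with $\Psi_L$ changes the left side of (5) by at most $Ce^{-cL}+o(1)$. The same holds on the right. Indeed, for fixed $P$ the cube estimate (9) uses only Bernstein's inequality, so it also holds for the compound Poisson increments of $S_\infty$. This shows as well that $\mathcal R_\infty$ is finite.

Now apply (4) to $\Psi_L$. By Lemma A.3, we may restrict $\theta$ to the ball of half the radius of $\Theta_n$. Let $\Pi_n$ consist of those points $(n(Y_i-W_i'\theta),W_i,Z_i)$ whose first coordinate lies in $[-mL,mL]$, and let $M$ be their number. The rescaled roots in $\{\|t\|\le L\}$ are those of $S_\infty$, with $\Pi_n$ in place of $\Pi$ and $x=S(\theta)$.

There are at most $(M+k)^k$ candidate vertices. Each is a root exactly when $x$ lies in a certain half-open parallelepiped. As a function of $x\in B(\mathbf z)$, the root set is therefore constant on each of at most $C(M+k)^{k^2}$ convex pieces. Apply Lemma A.3 to each piece. Since $M$ has bounded moments,

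$$
n^k|\det G|\,\mathbb E\big[1\{S(\theta)\in B(\mathbf z)\}\Psi_L\big]=\omega(\theta)\int_{B(\mathbf z)}\mathbb E\Psi_L(x,\Pi_n)\,\eta_n(dx)+o(1)\bar\omega(\theta),
$$

again up to an error smaller than every power of $1/n$. By Assumption 2 and the Poisson approximation of the binomial, $\Pi_n$ converges in total variation to the restriction of $\Pi$, uniformly in $\theta$. Integration gives (5) for $\Psi_L$. Finally, let $L\to\infty$. □

### 3.3 Some uniqueness results

**Corollary 1.** Under the assumptions of Theorem 2, $P(N=1)\to1$ if and only if

$$
\det\mathbf w\,\det\mathbf z/\det G\ge0\quad\text{on }(\operatorname{supp}\nu)^k. \tag{6}
$$

If (6) fails, then $\liminf P(N\ge3)>0$.

*Proof.* By (3) and continuity, (6) is equivalent to $\rho=1$. In that case $\mathbb EN\to1$ and $P(N\ge1)\to1$, so $P(N=1)\to1$. If $\rho>1$, combine $\mathbb EN-1\le\{\mathbb EN^2\,P(N>1)\}^{1/2}$ with Theorems 1 and 2. □

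Classical QR satisfies (6). The next result shows how restrictive the condition is under endogeneity.

**Corollary 2.** Under the assumptions of Theorem 2, let $D$ and $V$ in Example 1 be scalar, let $X=(1,\tilde X')'$, and orient $V$ so that $\det G>0$.

1. Asymptotic uniqueness fails if $\operatorname{supp}\nu$ contains two points with the same covariates and $(d_1-d_2)(v_1-v_2)<0$. When $X=1$, it fails only in this case.
2. Suppose that $k\ge3$ and that, under $\nu$, $(\tilde X,D)$ has a density and convex support. Then the root is asymptotically unique if and only if $V$ is $\nu$-a.e. a linear function of $W$.

*Proof.* Take support points with $x_0=sx_1+(1-s)x_2$, where $s\in[0,1]$ and $x_1\ne x_2$. Since $G$ is nonsingular, further support points complete $x_1,x_2$ to a basis of $\mathbb R^{k-1}$. For $s=1$, we may instead complete $x_1$ alone. A column operation in the two determinants shows that (6) implies

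$$
\big(d_0-sd_1-(1-s)d_2\big)\big(v_0-sv_1-(1-s)v_2\big)\ge0. \tag{7}
$$

The case $s=1$ gives part 1. For $X=1$, that case is exactly (6).

In part 2, linearity gives $Z=HW$ for a matrix $H$, and (6) follows. Conversely, assume (6). On the interior of the support of $(\tilde X,D)$, let $v^+$ and $v^-$ be the largest and smallest values of $V$ in $\operatorname{supp}\nu$ above a given point.

In (7), let $d_0$ decrease to $sd_1+(1-s)d_2$. Since the support is compact, it follows that $v^+$ is concave on every segment along which $\tilde x$ varies. In the same way, $v^-$ is convex on such segments.

The case $s=1$ gives $v^+(\tilde x,d)\le v^-(\tilde x,d^*)$ for $d<d^*$. For each $\tilde x$, the gap $v^+-v^-$ thus vanishes at all but countably many $d$. A nonnegative concave function that vanishes at the midpoint of a segment vanishes on the segment, so the gap is zero everywhere. The common function is continuous because its graph is closed and bounded. It is affine on the segments above and, by continuity, on all segments. □

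**Example 3 (One-sided noncompliance).** Let $D\le V$ be binary. Without covariates, $\rho=1$. Now add a covariate that, under $\nu$, is uniform on $[0,1]$ and independent of $(D,V)$. Normalize $\nu$ to mass one, and let $p_1,p_2,p_3$ be the shares of $(D,V)=(0,0),(0,1),(1,1)$.

The product of determinants can be negative only for a basis with one observation of each type. It then equals $(\tilde x_2-\tilde x_1)(\tilde x_2-\tilde x_3)$, whose negative part has mean $1/60$. Since $\det G=p_1p_3/12$, we obtain $\rho=1+2p_2/5$. One irrelevant covariate is enough to destroy uniqueness. □

## 4 Explicit limit laws

### 4.1 Binary treatment and binary instrument

Let $D,V\in\{0,1\}$, $W=(1-D,D)'$, and $Z=(1-V,V)'$. Then $\theta=(\theta^0,\theta^1)'$ collects the quantiles of the potential outcomes, and $\alpha=\theta^1-\theta^0$ is the quantile treatment effect. Let $\nu_{vd}=\nu(V=v,D=d)$, and label $V$ so that $\det G>0$. Define

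$$
r\triangleq\frac{\nu_{01}\nu_{10}}{\nu_{00}\nu_{11}}<1.
$$

The inequality $r<1$ is the monotone likelihood ratio condition for identification (Chernozhukov, Hansen and Wüthrich, 2017, equation (7)). In the structural model $Y=W'\theta_0(U)$, $1/r$ is the odds ratio between $D$ and $V$ among individuals of rank $U=\tau$.

**Theorem 3.** In this design, under the assumptions of Theorem 2,

$$
P(N=2j+1)\to(1-r)r^j,\qquad j=0,1,2,\dots
$$

The largest and smallest treatment effects among the roots, set to zero if there is no root, satisfy

$$
n\,\mathbb E(\alpha_{\max}-\alpha_{\min})\to\frac{2\nu_{01}\nu_{10}(\nu_{00}+\nu_{01}+\nu_{10}+\nu_{11})}{(\det G)^2}.
$$

*Proof.* In $S_\infty$, the treated and untreated observations form independent Poisson processes with rates $\lambda_d=\nu_{0d}+\nu_{1d}$. One point of each kind is planted at zero. Index the treated points in increasing order and the untreated points in decreasing order, giving the planted points index 0. Let $V_i^1$ and $V_i^0$ be their instrument values.

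A nonsingular basis has one observation with each value of $V$, and $B(\mathbf z)$ is the same half-open unit square for every such basis. Hence the vertex of treated point $j$ and untreated point $l$ is a root if and only if two conditions hold. First, $V_j^1\ne V_l^0$. Second, in each instrument group, the net change in the number of negative residuals between the origin and this vertex is zero.

The second condition forces $j=l$. For $j\ge1$, it then reads $\sum_{i=0}^{j-1}V_i^1=\sum_{i=1}^jV_i^0$. Put

$$
\Gamma_j\triangleq V_0^1+\sum_{i=1}^j(V_i^1-V_i^0).
$$

The roots with a larger treatment effect than the origin correspond exactly to the times $j\ge1$ at which $\{\Gamma_{j-1},\Gamma_j\}=\{0,1\}$. This does not depend on $x$.

The walk steps up with probability $p_+=\nu_{00}\nu_{11}/(\lambda_0\lambda_1)$ and down with probability $p_-=rp_+$. Otherwise it stays put. It starts from 1 if the root at the origin is positive, a case with $\mathbb M_n$-mass $\nu_{00}\nu_{11}/\det G=1/(1-r)$. It starts from 0 if that root is negative, a case with mass $r/(1-r)$.

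The walk surely reaches 1 from 0, and it reaches 0 from 1 with probability $r$. A positive root is therefore followed by exactly $2j$ roots with probability $(1-r)r^j$. A negative root is followed by an odd number. In (5), let $\Psi$ indicate that exactly $2j$ roots follow the origin. The left side is $P(N\ge2j+1)$, and $\mathbb M_n[\Psi]=r^j$. Together with parity, this proves the first claim.

Next let $\Psi$ be the gap in $\alpha$ to the next root, or zero if there is none. The left side of (5) is $n\mathbb E(\alpha_{\max}-\alpha_{\min})$. The mean passage time from 0 to 1 is $1/(p_+-p_-)$. The passage time from 1 to 0, given that it is finite, has the same mean, because the conditioning interchanges $p_+$ and $p_-$. Spacings are independent of instrument values. Thus

$$
\mathbb M_n[\Psi]=\frac{2r}{1-r}\cdot\frac1{p_+-p_-}\Big(\frac1{\lambda_0}+\frac1{\lambda_1}\Big),
$$

which is the stated limit. □

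In this design, rounding the two weights at a root gives each moment its smallest possible absolute value. Every root is thus a corner of a cell that minimizes $\|\hat g\|_p$ for all $p$. The counts of negative and zero residuals in each instrument group are also the same at all roots. For a given Jacobian, FGW's symmetric one-step adjustment therefore moves all roots by the same vector and leaves the range in Theorem 3 unchanged.

### 4.2 Nearly weak instruments

Let $e$ and $u$ be unit right and left singular vectors of $G$ with $Ge=\sigma u$.

**Assumption 4 (One weak direction).**

1. $\sigma\to0$, and the other singular values of $G$ are at least $c$.
2. $\mathbb E\big[f(W'\theta_0\mid W,Z)\,|W'e|\ \big|\ Z\big]\ge c$ almost surely.

Part 2 ensures that the weakness comes from the instruments and not from collinearity of the regressors.

**Theorem 4.** Under Assumptions 1–4, $\rho$ is of exact order $1/\sigma$, and

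$$
N/\rho\ \xrightarrow{d}\ \operatorname{Exp}(1).
$$

The first two moments also converge.

*Proof.* See Appendix B. □

The limit does not depend on $k$, $\tau$, or the distribution of the data. Along the weak direction, the rescaled sample moments approach a Brownian motion with drift. The proof shows that $N/\rho$ is close in mean square to their occupation density at zero.

**Example 4 (Example 1 cont.).** Let

$$
Y=X'\beta+D\alpha+U,\qquad D=X'\beta^*+\pi_nV+U^*,
$$

where $X$, $V$, and $(U,U^*)$ are independent. Let $X,V,U^*$ be bounded, with $\mathbb EXX'$ nonsingular, $\mathbb EV=0$, and $V,U^*$ nondegenerate. Suppose $P(U\le0)=\tau$. Suppose also that the density of $U$ given $U^*$ and its first two derivatives are bounded, and that this density is bounded below near zero.

The last coordinate of $g$ is $\pi_n$ times a function with a uniformly Lipschitz gradient. After that coordinate is divided by $\pi_n$, the Jacobian at $\theta_0$ is block triangular and uniformly invertible. So $\sigma$ is of order $|\pi_n|$, and the last coordinate of $e$ stays away from zero. If $\Theta$ is a small fixed ball, Assumptions 1–4 hold whenever $\pi_n\to0$ and $n\pi_n^2/(\log n)^3\to\infty$. □

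### 4.3 Comparison with the literature

The closest result is FGW's Corollary 1. It bounds the distance between exact estimators by nearly $1/n$ when the regressors have finitely many directions. Chen and Lee (2018), Zhu (2019), and Kaido and Wüthrich (2021) study how to compute a solution. These results do not determine the number of solutions.

Multiple roots of smooth estimating equations are surveyed by Small, Wang and Yang (2000). Reeds (1985) obtained a Poisson limit for the false maxima of the Cauchy likelihood. Those extra roots are inconsistent, whereas all roots here are consistent.

Formula (4) adapts the finite-sample density calculation of Koenker and Bassett (1978), which Portnoy (2012) developed further. With a unique root it describes a probability density. For IVQR, its total mass is the unknown. Approximating a count by an occupation integral goes back to Kac (1943). The local limit argument follows Stone (1967) and Breiman (1968, Chapter 10).

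For $W=1$, roots are level crossings of a scalar partial sum. Local time limits for crossings of centered random walks are known. See Mijatović and Vysotsky (2018), who also start walks from Haar measure, and the work of Borodin and Perkins discussed there. Theorem 4 concerns the zeros of a field with $k$ parameters and $k$ components.

Sign conditions on products of minors, like (6), are familiar in injectivity problems (Müller et al., 2016). The parity argument is standard degree theory. Uniqueness of ham-sandwich cuts for well-separated sets was studied by Bárány, Hubard and Jerónimo (2008). Example 2 gives the expected number of cuts for overlapping random clouds.

## 5 Implications for empirical practice

Disagreement between two exact solvers need not signal numerical error or failure of identification. When (6) fails, multiple roots persist at every large sample size. Under strong identification they differ by $O_p(1/n)$, so first-order inference is unaffected.

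The choice of root does matter at the order targeted by bias corrections. Take two equally large instrument groups, take-up rates of 40% and 60% at rank $\tau$, and unit densities of the potential outcomes at their quantiles. The mean number of roots tends to $2.6$, and the mean range of the estimated effect is asymptotically $32/n$. A higher-order analysis should therefore state which root it uses.

The results are asymptotic, and I have not assessed their accuracy by simulation. They do not cover overidentified models or bounded $n\sigma^2$. With several nearly weak directions, only Theorem 1 applies.

# Appendix

## A Counting roots, proofs

Assumptions 1–3 hold throughout. Replace $Y$ by $Y-W'\theta_0$, so that $\theta_0=0$. Define

$$
\kappa_n\triangleq\Big(\frac{(\log n)^3}{n\sigma^2}\Big)^{1/4},\qquad \delta_n\triangleq\frac{\kappa_n}{\log n},\qquad \Theta_n\triangleq\{\|\theta\|\le\delta_n\}.
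$$

Then $\kappa_n\to0$ and $n\sigma^2\delta_n^2=\kappa_n^{-2}\log n$. On $\Theta_n$ we have $\partial\gamma=I+o(1)$ uniformly. Hence $\gamma$ is injective there and distorts distances and volumes by factors $1+o(1)$.

Call a quantity, or an event's probability, *negligible* if it is $O(n^{-j})$ for every $j$. The sample quantities and integration ranges below are bounded by powers of $n$, so negligible events can be dropped from expectations.

I use Bernstein's inequality in the following form. A sum of independent, uniformly bounded vectors with total variance at most $Cb$ deviates from its mean by at least $\ell$ with probability at most $C\exp\{-c\ell^2/(b+\ell)\}$.

**Lemma A.1.** Outside a negligible event, all roots lie in the interior of $\Theta_n$, and their signs sum to one.

*Proof.* The coordinates of the moment functions form bounded VC classes, so $\mathbb E\sup_\Theta\|\hat g-g\|\le C/\sqrt n$. By the bounded differences inequality, this supremum is at most $\kappa_n^{1/2}\sigma\delta_n$ outside a negligible event. Every function $\tilde S$ within a constant of $S$ then satisfies

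$$
\sup_\Theta\|G^{-1}\tilde S/n-\gamma\|=o(\delta_n). \tag{8}
$$

At most $k$ residuals vanish at any point, so Assumption 3.3 gives the first claim.

Fix $\epsilon$ so small that the solutions at level $x_\epsilon$ are exactly the roots. Let $S^b$ be the continuous function obtained by replacing each indicator with the projection of $(W_i'\theta-Y_i)/b$ onto $[0,1]$. For small $b$, at most $k$ residuals lie in $[-b,b]$ at any point of $\Theta$. By (8),

$$
G^{-1}(S^b(\theta)-x_\epsilon)/n=\theta+o(\delta_n)\quad\text{on }\Theta_n.
$$

This map therefore has Brouwer degree one at zero.

For small $b$, a root with weights $a_h\in(0,1)^k$ gives the zero $(W_h')^{-1}(Y_h+ba_h)$. The Jacobian there is $G^{-1}Z_hW_h'/(nb)$, so the index of this zero is the sign of the root.

There are no other zeros for small $b$. Indeed, as $b\to0$, any sequence of zeros has a subsequence converging, with its weights, to a solution of (2) at level $x_\epsilon$. The weights outside the limiting basis are eventually constant, and they determine $a_h$. Summing the indices proves the claim. □

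**Lemma A.2.** Let $\lambda$ be a fixed finite measure whose support is bounded and spans $\mathbb R^k$. Let $\mathbb G$ be the closed group generated by this support, with Haar measure $\eta$ normalized as in Section 3.2. Let $T$ be a sum of $n\ge2$ i.i.d. vectors $\xi_i$, whose law may depend on $n$. Suppose that $\|\xi_i\|\le C$, that $\mathbb E\|\xi_i\|^2\le Cb/n$, and that the law of $\xi_1-\xi_2$ is at least $(b/n)\lambda$.

1. For $R\ge1$ and $\ell=(\|x-\mathbb ET\|-R)_+$,
$$
P(\|T-x\|\le R)\le CR^k(1+b)^{-k/2}\exp\{-c\ell^2/(b+\ell)\}.
$$
2. Suppose also that $\xi_i$ lies in a coset of $\mathbb G$, that $b\to\infty$, and that $\operatorname{Var}(T)/b\to\Sigma$. Let $\eta_T$ be the translate of $\eta$ to the coset containing $T$. For fixed $R$, uniformly in $x$ and in convex Borel sets $K$ within distance $R$ of $x$,
$$
b^{k/2}P(T\in K)=\phi_\Sigma\big((x-\mathbb ET)/\sqrt b\big)\,\eta_T(K)+o(1).
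$$
3. Every half-open parallelepiped whose $k$ edge vectors are linearly independent elements of $\mathbb G$ has $\eta$-measure equal to its volume, wherever it is located.

*Proof.* After a linear change of coordinates, $\mathbb G=\mathbb R^d\times\mathbb Z^{k-d}$. Put $\psi(s)=\int(1-\cos s'z)\,d\lambda(z)$. The lower bound on the law of $\xi_1-\xi_2$ gives

$$
|\mathbb Ee^{is'T}|\le e^{-b\psi(s)/2}.
$$

On $\mathbb R^d\times[-\pi,\pi]^{k-d}$, the function $\psi$ vanishes only at zero, where its Hessian is positive definite. So $\psi(s)\ge c\|s\|^2$ on each compact subset.

Esseen's (1966) inequality bounds the probability of any unit ball by $C\int_{\|s\|\le1}|\mathbb Ee^{is'T}|\,ds$. This gives part 1 without the exponential factor. To obtain that factor, split $T$ into halves. On the event in question, one half deviates from its mean by at least $\ell/2$. Apply Bernstein's inequality to that half and the preceding bound to the other.

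For part 2, let $H$ be continuous and integrable on $\mathbb G$, with compactly supported Fourier transform. Fourier inversion, the Lindeberg theorem, and dominated convergence give

$$
b^{k/2}\,\mathbb EH(T-y)=\phi_\Sigma\big((y-\mathbb ET)/\sqrt b\big)\int H\,d\eta+o(1),
$$

uniformly over $y$ in the coset. Take a sequence of points $y$ along which the Gaussian factor converges. Apply the display to $H_0(z)e^{is'z}$, where $H_0$ is a strictly positive function of the same kind. By Lévy's continuity theorem, the measures $b^{k/2}P(T-y\in\cdot)$ converge vaguely to the corresponding multiple of $\eta$.

On each sheet $\mathbb R^d\times\{j\}$, convergence to a multiple of Lebesgue measure is uniform over convex subsets of a bounded set (Ranga Rao, 1962). Every $x$ is within a bounded distance of the coset, so a subsequence argument proves part 2.

For part 3, the translates of the parallelepiped by its edge lattice partition $\mathbb R^k$. They all have the same $\eta$-measure, because that lattice is contained in $\mathbb G$. Compare mass and volume in large balls. □

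Call an observation *near* if $|Y_i|\le2m\delta_n$, and *far* otherwise. Let $\mathcal F$ be generated by the indices and values of the near observations. All increments of $S$ within $\Theta_n$ are $\mathcal F$-measurable. The far observations only add a random constant. With $\Omega=\tau(1-\tau)\mathbb EZZ'$ and $c$ small, put

$$
\omega(\theta)\triangleq n^{k/2}|\det G|\,\phi_\Omega(\sqrt n\,g(\theta)),\qquad \bar\omega(\theta)\triangleq n^{k/2}|\det G|\,e^{-cn\|g(\theta)\|^2}.
$$

Below, $S$ may be formed from $n$, $n-k$, or $n-2k$ observations, and $\eta_n$ is Haar measure on the corresponding coset of $\mathbb H$.

**Lemma A.3.** For each $\theta\in\Theta_n$ there is an $\mathcal F$-event, negligible uniformly in $\theta$, outside which

$$
\Big|\,n^k|\det G|\,P\{S(\theta)\in K\mid\mathcal F\}-\omega(\theta)\eta_n(K)\Big|\le o(1)R^k\bar\omega(\theta).
$$

This holds simultaneously for $1\le R\le C/\sigma$ and convex Borel $K\subset\{\|x\|\le R\}$. The $o(1)$ is nonrandom and uniform. Furthermore,

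$$
\omega\le C\bar\omega,\qquad\int_{\Theta_n/2}\omega\to1,\qquad\int_{\Theta_n}\bar\omega\le C,\qquad\int_{\Theta_n\setminus(\Theta_n/2)}\bar\omega\to0.
$$

If the columns of $\mathbf z$ lie in $\operatorname{supp}Z$, every translate of $B(\mathbf z)$ has $\eta_n$-measure $|\det\mathbf z|$.

*Proof.* Let $\mu$ be the law of $Z(1\{Y\le0\}-\tau)$. By (1) and Assumption 1, it does not depend on $n$, and the differences of its support points generate $\mathbb H$.

Given $\mathcal F$, the far summands are i.i.d. with density $1+O(\delta_n)$ with respect to $\mu$. Outside a negligible event, there are $n(1-o(1))$ of them. Lemma A.2 applies with $b$ equal to their number, $\Sigma=\Omega$, and $\lambda$ one quarter of the symmetrization of $\mu$. The near summands also lie in $\operatorname{supp}\mu$, so the coset containing $S(\theta)$ is nonrandom.

The vector $\mathbb E[S(\theta)\mid\mathcal F]$ is a sum of bounded i.i.d. terms with mean $g(\theta)$ and variance $O(\delta_n)$. By Bernstein's inequality, it lies within $\kappa_n^{1/4}\sqrt n+C=o(\sqrt n)$ of $ng(\theta)$ outside a negligible event. Also $R=o(\sqrt n)$.

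Suppose first that $K$ lies in a unit cube. The difference

$$
n^{k/2}P\{S(\theta)\in K\mid\mathcal F\}-\phi_\Omega(\sqrt n\,g(\theta))\,\eta_n(K)
$$

is $o(1)$ by part 2 of Lemma A.2. It is $O(e^{-2cn\|g(\theta)\|^2})$ by part 1. Take the geometric mean of these bounds. For general $K$, sum over $O(R^k)$ cubes.

The integral statements follow from the substitution $y=\sqrt nG\gamma(\theta)$. The image of $\Theta_n/2$ contains a centered ball of radius $c\sqrt n\sigma\delta_n\to\infty$. The last claim is part 3 of Lemma A.2. □

Given $\theta\in\Theta_n$, parametrize a second point $\theta_t\in\Theta_n$ by $t=n(\gamma(\theta_t)-\gamma(\theta))$. Then $n(\theta_t-\theta)=t+o(\|t\|)$ uniformly. The increment

$$
\Delta(t)\triangleq S(\theta_t)-S(\theta)
$$

has mean $Gt+O(1)$. Each summand is $0$ or $\pm Z_i$, and it is nonzero with probability at most $C\|t\|/n$. For a small constant $c$, define

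$$
q(t)\triangleq(1+\|t\|)^{-k/2}\exp\{-c\|Gt\|^2/(1+\|t\|)\}.
$$

This function varies by at most a constant factor on any unit cube.

**Lemma A.4.** Suppose $P$ is fixed or Assumption 4 holds. Let $\mathcal Q$ be a family of unit lattice cubes with $\sum_{Q\in\mathcal Q}\sup_Qq\le\bar q$, where $\bar q$ is nonrandom. The family may depend on a root $\theta$ and its basis observations. Up to a negligible term, the expected number of ordered pairs of roots $(\theta,\theta_t)$, distinct or not, with $t\in\bigcup\mathcal Q$ is at most $C\bar q/|\det G|$.

*Proof.* Fix $\theta$ and the planted observations in (4). Fix a cube $Q$ and a point $t\in Q$ for which $\theta_t$ is defined. Let $M$ count the random observations with $|Y_i-W_i'\theta_t|\le C/n$. For large $C$, these include every random observation whose residual vanishes at a point parametrized by $Q$. The variable $M$ is binomial with bounded mean.

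On the event $S(\theta)\in B(\mathbf z)$, the number of roots parametrized by $Q$ is at most

$$
N_Q\triangleq(M+k)^k\,1\{\|\Delta(t)\|\le C(M+1)\}.
$$

This variable is $\mathcal F$-measurable. By (4) and Lemma A.3, it suffices to show that

$$
\mathbb EN_Q\le Cq(t). \tag{9}
$$

The event $M>n/2$ has probability at most $(C/n)^{n/2}$, while $q(t)\ge e^{-Cn}$, so it can be ignored. Condition on the $M$ observations. The other summands of $\Delta(t)$ are i.i.d. Their sum $\Delta^*$ has mean $Gt+O(M+1)$ and total variance $O(1+\|t\|)$. If $N_Q>0$, then $\|\Delta^*\|\le C(M+1)$. By Bernstein's inequality, this has conditional probability at most

$$
Ce^{CM}\exp\{-c\|Gt\|^2/(1+\|t\|)\}. \tag{10}
$$

Fix a small $c_0$ and a large $C_0$. If $\|Gt\|\ge c_0\|t\|$ or $\|t\|\le C_0$, we can insert the factor $(1+\|t\|)^{-k/2}$ in (10) by adjusting constants. This covers all $t$ when $P$ is fixed.

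Otherwise, Assumption 4.1 puts the direction of $\theta_t-\theta$ within $Cc_0+o(1)$ of $\pm e$. By Assumptions 2 and 4.2,

$$
P\{Y\text{ lies between }W'\theta\text{ and }W'\theta_t\mid Z\}\ge c\|t\|/n. \tag{11}
$$

For large $C_0$, this bound survives removal of the slab defining $M$. Each summand vanishes with probability at least $1/2$. The law of the difference of two summands is therefore at least $c\|t\|/n$ times the sum of the laws of $Z$ and $-Z$. Part 1 of Lemma A.2 again supplies the factor $(1+\|t\|)^{-k/2}$.

Finally, $\mathbb E(M+k)^{2k}e^{CM}$ is bounded. This proves (9). □

## B Nearly weak instruments, proofs

*Proof of Theorem 4.* It suffices to argue along subsequences on which $e$, $u$, and $\int|w'e|\,zz'\,d\nu$ converge. Call the last limit $\Sigma$. It is positive definite by Assumptions 1 and 4.2. In limiting expressions, $u$ denotes its limit and $\varsigma^2=u'\Sigma u$. Note that $|\det G|$ is of exact order $\sigma$ and that

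$$
G^{-1}=eu'/\sigma+O(1).
$$

By Lemma A.3, the first point $\theta$ in the integrals below may be restricted to $\Theta_n/2$ when taking limits.

**Step 1 (order of $\rho$).** Let $\chi=\operatorname{sgn}(w'e)\operatorname{sgn}(u'z)$ and $H=\int\chi\,zw'\,d\nu$. Apply (3) to $(1+s\chi)\nu$ and differentiate at $s=0$. This gives

$$
kA\ge|\det G\,\operatorname{tr}(G^{-1}H)|=|\det G|\,\big|u'He/\sigma+O(1)\big|.
$$

Here $u'He=\int|u'z||w'e|\,d\nu\ge c\,\mathbb E|u'Z|$, which is bounded away from zero. Hence $c\le A\le C$, and $\rho$ is of exact order $1/\sigma$. Theorem 1 gives $\mathbb EN/\rho\to1$.

**Step 2 (Brownian scaling).** For $v\in\mathbb R^k$, put

$$
t(v)\triangleq G^{-1}v/\sigma,\qquad \Xi_n(v)\triangleq\sigma\Delta(t(v)).
$$

Then $\|t(v)\|\le\|v\|/\sigma^2$, and

$$
\sigma^2t(v)=(u'v)e+O(\sigma\|v\|),\qquad d\theta_{t(v)}=\frac{1+o(1)}{n^k\sigma^k|\det G|}\,dv. \tag{12}
$$

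Since $1/(n\sigma^2)=o(\delta_n)$, the point $\theta_{t(v)}$ is eventually defined for bounded $v$ and $\theta\in\Theta_n/2$.

The mean of $\Xi_n(v)$ tends to $v$, and its summands are $O(\sigma)$. Write $s_i=u'v_i$. By (12) and Assumption 2, the covariance of $\Xi_n(v_1)$ and $\Xi_n(v_2)$ tends to $1\{s_1s_2>0\}\min(|s_1|,|s_2|)\Sigma$. By the Lindeberg theorem, along every sequence $\theta\in\Theta_n/2$, the finite-dimensional distributions converge to those of

$$
\Xi(v)\triangleq v+\mathbb B(u'v).
$$

Here $\mathbb B$ is a two-sided Brownian motion with covariance $\Sigma$. Bernstein's inequality also gives, wherever $\Xi_n(v)$ is defined,

$$
P(\|\Xi_n(v)\|\le2)\le Ce^{-c\|v\|}. \tag{13}
$$

**Step 3 (second moment).** Let $\mathcal V_L=\{v:\|v\|\le L,\ |u'v|\ge1/L\}$. Divide the ordered pairs of roots $(\theta,\theta_{t(v)})$ into three classes.

*Pairs with $v\notin\mathcal V_L$.* The integral of $q$ over $\{t:\|t\|\le1\text{ or }\|t\|>2|e't|\}$ is bounded. Elsewhere, with $s=u'v$,

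$$
q(t(v))\le C\sigma^k|s|^{-k/2}\exp(-c\|v\|^2/|s|).
$$

The function multiplying $\sigma^k$ is integrable in $v$, because integration over $u^\perp$ leaves $C|s|^{-1/2}e^{-c|s|}$. Unit cubes in $t$ have diameter $O(\sigma)$ in $v$. By Lemma A.4, these pairs contribute at most $(\epsilon_L+o(1))\rho^2$, where $\epsilon_L\to0$ as $L\to\infty$.

*Pairs with $v\in\mathcal V_L$ whose bases overlap.* The second root lies on one of the $k$ hyperplanes planted at the first. In the coordinate $t$, the set $\mathcal V_L$ is covered by $O(1/\sigma)$ balls of radius $1/\sigma$. The bi-Lipschitz image of a hyperplane meets $O(\sigma^{1-k})$ unit cubes in each ball. On these cubes $q=O(\sigma^k)$. By Lemma A.4, the contribution is $O(\rho)=o(\rho^2)$.

*Pairs with $v\in\mathcal V_L$ and disjoint bases.* Apply the change of variables behind (4) to both bases. The expected number of such pairs is

$$
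\frac{n!}{k!^2(n-2k)!}\int|\det\mathbf w\,\det\tilde{\mathbf w}|\;P\{S(\theta)\in B_1\cap(B_2-\Delta(t))\}\;d\nu_\theta^k\,d\nu_{\theta_t}^k\,d\theta_t\,d\theta. \tag{14}
$$

Here $S$ has $n-2k$ terms. The sets $B_1$ and $B_2$ are $B(\mathbf z)$ and $B(\tilde{\mathbf z})$, each translated by the bounded contribution of the other basis.

The intersection in (14) is convex and $\mathcal F$-measurable. It is empty unless $\|\Delta(t)\|\le C$. By Lemma A.3, $n^k|\det G|$ times the probability in (14) equals

$$
\omega(\theta)\int_{B_1}P\{\Delta(t)\in B_2-x\}\,\eta_n(dx)+o(1)\,\bar\omega(\theta)\,P(\|\Delta(t)\|\le C).
$$

By (11), Lemma A.2 applies to $\Delta(t)$ with $b=\sigma^{-2}$ and with $\mathbb G$ generated by $\operatorname{supp}Z$. Uniformly for $v\in\mathcal V_L$, $\theta\in\Theta_n/2$, and $x\in B_1$, it gives

$$
P\{\Delta(t)\in B_2-x\}=\sigma^k\big(|\det\tilde{\mathbf z}|\,\phi_{|u'v|\Sigma}(v)+o(1)\big).
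$$

It also gives $P(\|\Delta(t)\|\le C)=O(\sigma^k)$ for all $\theta\in\Theta_n$. By (12), expression (14) is therefore

$$
\rho^2\Big(\int_{\mathcal V_L}\phi_{|u'v|\Sigma}(v)\,dv+o(1)\Big).
$$

Let $L\to\infty$ and integrate over $u^\perp$. Combining the three classes yields

$$
\frac{\mathbb EN^2}{\rho^2}\to\int_{\mathbb R}\frac{e^{-|s|/(2\varsigma^2)}}{\sqrt{2\pi\varsigma^2|s|}}\,ds=2. \tag{15}
$$

**Step 4 (an occupation integral).** For $0<\zeta\le1$, let $p_\zeta$ be the uniform density on the centered ball of radius $\zeta$. Define

$$
O_\zeta\triangleq n^k\sigma^k|\det G|\int_{\Theta_n}p_\zeta(\sigma S(\theta))\,d\theta.
$$

Expand $\mathbb EO_\zeta^j$ as an integral over $j$ points. Call the first $\theta$, and parametrize the others by $v_2,\dots,v_j$. The integrand is a constant times the probability that $S(\theta)$ belongs to

$$
K=\{x:\ \|\sigma x\|\le\zeta,\ \ \|\sigma x+\Xi_n(v_i)\|\le\zeta\ \text{ for }i=2,\dots,j\}.
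$$

This set is convex and $\mathcal F$-measurable. By (13), it is nonempty with probability at most $C\exp(-c\max_i\|v_i\|)$. Tiling by a fixed parallelepiped from Lemma A.2 shows that

$$
\sigma^k\eta_n(K)=\operatorname{vol}(\sigma K)+O(\sigma).
$$

This volume is a bounded continuous function of the $\Xi_n(v_i)$. Lemma A.3, Step 2, and dominated convergence now give

$$
\mathbb EO_\zeta^j\to I_j(\zeta)\triangleq\int p_\zeta(x)\,\mathbb E\Big(\int p_\zeta(x+\Xi(v))\,dv\Big)^{j-1}dx.
$$

Let $\mathcal L(y)$ be the total occupation density at $y$ of the process $s+u'\mathbb B(s)$, $s\in\mathbb R$. Let $\tilde p_\zeta$ be the one-dimensional marginal of $p_\zeta$. Integration over $u^\perp$ gives

$$
\int p_\zeta(x+\Xi(v))\,dv=\int\tilde p_\zeta(u'x+y)\,\mathcal L(y)\,dy. \tag{16}
$$

For $\|x\|\le\zeta$, this is an average of $\mathcal L$ over $[-2\zeta,2\zeta]$.

For a one-sided Brownian motion with unit drift started at zero, the total occupation density is continuous in the level. It is standard exponential at nonnegative levels and stochastically smaller at negative ones (Borodin and Salminen, 2002). Thus $\mathcal L$ is continuous, each of its moments is bounded uniformly in $y$, and $\mathcal L(0)$ is a sum of two independent standard exponentials. By uniform integrability,

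$$
\lim_{\zeta\to0}I_j(\zeta)=\mathbb E\mathcal L(0)^{j-1}=j!. \tag{17}
$$

**Step 5 (comparison with the count).** Apply (4) with $F=O_\zeta$. When $S(\theta)\in B(\mathbf z)$, the moment sum at $\theta_t$, including the planted observations, is $\Delta(t)+O(1)$. On this event, for fixed $L$ and $\theta\in\Theta_n/2$,

$$
F^+\ge(1-o(1))\,p_\zeta(0)\int_{\|v\|\le L}1\{\|\Xi_n(v)\|\le\zeta-C\sigma\}\,dv.
$$

The right side is bounded and $\mathcal F$-measurable. Apply Lemma A.3 and Step 2, and then let $L\to\infty$. This gives

$$
\liminf_n\frac{\mathbb E[NO_\zeta]}{\rho}\ge\mathbb E\int p_\zeta(\Xi(v))\,dv.
$$

By (16), the right side tends to $\mathbb E\mathcal L(0)=2$ as $\zeta\to0$. Together with (15) and (17), this yields

$$
\lim_{\zeta\to0}\ \limsup_n\ \mathbb E\big(N/\rho-O_\zeta\big)^2=0.
$$

Choose $\zeta_n\to0$ so slowly that $\mathbb EO_{\zeta_n}^j\to j!$ for every $j$ and $\mathbb E(N/\rho-O_{\zeta_n})^2\to0$. The standard exponential law is determined by its moments. Hence $O_{\zeta_n}$, and therefore $N/\rho$, converges to that law. □
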